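\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\R}{\mathbb{R}}

\title{The statistical mechanics of small worlds:\\
Geometry from finitely many subgraph counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a maximum-entropy ensemble constrained by finitely many
subgraph counts can generate a geometry.  Take the Watts--Strogatz
small-world model with $n$ vertices, mean degree about $2k$, and fixed
rewiring probability $0<p<1$, and fit an exponential random graph to its
expected counts of connected subgraphs on at most $r$ vertices, with
$r\ge12$ fixed.  For $1\ll k\ll n$ we prove that the vertices of a typical
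graph in the ensemble lie on rings, with the connection profile of the
small-world model.  For $\ln^2n\ll k\ll n$ we prove that the ensemble can be
coupled to the small-world model so that, after relabeling, the two graphs
differ on average in at most $(1/r+o(1))nk$ edges, and we give an explicit
Hamiltonian with the same property.  In each dimension $D$ we also show that
finitely many counts, fitted to a lattice whose connection probability
decays with exponent $D+1$ and whose mean degree diverges but is $o(n)$,
force a $D$-dimensional Euclidean geometry around almost every vertex.
\end{abstract}
\maketitle

\section{Introduction}
A model of a network can be specified by a recipe for building it or by a
list of measurements that it should reproduce.  Park and Newman~\cite{PN04}
likened the first approach to kinetic theory and the second to statistical
mechanics.  They derived the exponential random graph~\cite{HL81,FS86} by
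maximizing entropy subject to the measurements, and argued that it should
predict the properties that were not measured.

Their first example of a recipe, the small-world model of Watts and
Strogatz~\cite{WS98}, offers a demanding test of this view.  That model owes
its clustering to a ring on which the vertices are placed at the outset.  An
exponential random graph built from subgraph counts has no coordinates and
treats all vertices alike.  To reproduce the small-world model it would have
to assemble a ring by itself, and it would have to do so from a fixed list
of small subgraphs, however large the neighborhoods of the vertices become.

Past experience is discouraging.  Strauss's model of transitivity, which
rewards triangles, condenses~\cite{Strauss86,PN05}.  Dense models with fixed
attractive couplings look like Bernoulli random graphs on large
scales~\cite{CD13}.  Regular graphs conditioned to have many triangles put
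them into small dense clumps~\cite{HLM22}.  There have also been suggestions
in the other direction.  Krioukov~\cite{Krioukov16} argued, by an
approximate calculation, that strong and homogeneous clustering implies a
one-dimensional geometry, and Hamiltonians designed to produce geometry have
been studied by heuristic and numerical methods~\cite{KMS08,ACE21}.

The closest rigorous work that we know of is combinatorial.  Benjamini and
Ellis~\cite{BE16} classified the graphs in which every ball of a given
radius is exactly that of a lattice.  For dense graphs, finitely many
subgraph densities can determine the large-scale structure.  This was shown
for the random graph by Chung, Graham, and Wilson~\cite{CGW89}, and
developed into the theory of finitely forcible graphons by Lov\'asz and
Szegedy~\cite{LS11}.  Any dense structure can be forced as one part of a
larger, specially designed one~\cite{CKM18}.  We borrow from this theory the
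device of imposing identities through sums of squares.  Our graphs, however,
have vanishing density and contain random shortcuts, and the object to be
forced is the given model, with no auxiliary parts.

This paper has three aims.  First, we show that subgraphs of at most twelve
vertices force the ring geometry whenever the mean degree diverges and is
small compared with the number of vertices.  Second, we show that when the
degree is also much larger than $\ln^2n$, maximizing the entropy supplies
the remaining randomness.  The ensemble is then the small-world model, up to
a vanishing fraction of the edges and up to the possible division of the
ring into shorter rings.  Third, we show for a particular long-range lattice
that finitely many counts force a local Euclidean geometry of any prescribed
dimension.

\section{Exponential random graphs and small worlds}
Our graphs are simple and have $n$ labeled vertices, $m$ edges, adjacency
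matrix $\sigma$, and degrees $k_x$.  We write $S$ for entropy and $N_F(G)$
for the number of copies of $F$ in $G$.  Two ensembles \emph{match to order
$r$} if $\av{N_F}$ is the same in both for every connected $F$ with at most
$r$ vertices.  Among the ensembles that match a given one, the entropy is
maximized by
\begin{equation}
P(G)=\frac{\e^{-H(G)}}{Z},\qquad H(G)=\sum_F\theta_FN_F(G),
\label{ergm}
\end{equation}
where limits in which some $\theta_F$ diverge are allowed.  We call this the
\emph{fitted exponential random graph}.

The small-world model $\SW$ has vertex set $\mathbb{Z}/n\mathbb{Z}$.
Independently for each $x$ and each $1\le i\le k$, the edge $\{x,x+i\}$ is
kept with probability $q=1-p$ and is otherwise replaced by an edge from $x$
to a uniformly random vertex.  Loops are then deleted and repeated edges
merged.  We fix $0<p<1$ and $r$, and let $n\to\infty$ with $k\to\infty$ and
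$k=o(n)$.  Constants $C$ may depend on $p$ and $r$.  Put
\[
\delta=\frac1k+\frac kn,\qquad L=\ln\frac nk .
\]

A \emph{ring system} $R$ is a partition of the vertices into cyclically
ordered sets.  On a ring of $\ell$ vertices, the \emph{displacement} of one
vertex from another is taken in $(-\ell/2,\ell/2]$.  Two vertices form a
\emph{near pair} if they are on the same ring and their displacement is at
most $k$ in absolute value.  Let $G_R$ be the graph with independent edges,
present with probability $q$ on near pairs and $2pk/n$ on all other pairs.

\begin{theorem}
\label{geometry}
Let $1\ll k\ll n$, and let $G$ be drawn from any ensemble that matches $\SW$
to order 12.  With probability tending to one there are a ring system and a
set of $(q+o(1))nk$ edges, called strong, with the following properties.
\begin{enumerate}
\item All but $o(n)$ vertices have degree $(2+o(1))k$ and have
$(q|J|+o(1))k$ strong neighbors at displacements in $kJ$, uniformly over
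intervals $J\subset[-1,1]$.
\item All but $o(nk)$ strong edges join a near pair that has
$q^2(2k-|i|)+o(k)$ common neighbors, where $i$ is its displacement.
\item Only $o(nk^2)$ triangles contain an edge that is not strong.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{equivalence}
Let $\ln^2n\ll k\ll n$ and $r\ge12$.  Let $G$ be the exponential random
graph fitted to $\SW$ to order $r$, or any other ensemble that matches $\SW$
to order $r$ and has at least the entropy of $\SW$.
\begin{enumerate}
\item There are a random ring system $R$ and a coupling of $G$ with $G_R$
such that $\av{|G\triangle G_R|}=o(nk)$.  On average all but $o(n)$ vertices
lie on rings of at least $(r-o(1))k$ vertices.
\item There is a coupling of $G$ with $\SW$ in which, after relabeling, the
two graphs differ on average in at most $(q/r+o(1))nk$ edges.
\end{enumerate}
\end{theorem}

Thus the fitted ensemble predicts, to within $(q/r+o(1))nk$, the mean of
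every graph invariant that changes by at most 1 when an edge is added.  The
maximum cut and the bisection width are examples.  The theorem also applies
to the ensemble obtained by drawing one sample of $\SW$ and then a uniformly
random graph with exactly the same counts.

The couplings in Eq.~\eqref{ergm} are defined only implicitly, but we can
also write down a Hamiltonian.  The functions $\Phi$ and $\Psi_r$ below are
explicit linear combinations of a constant and of counts of connected
subgraphs with at most $12$ and $2r-1$ vertices respectively.

\begin{theorem}
\label{explicit}
Let $\ln^2n\ll k\ll n$, $r\ge3$, and $L^2\ll\beta\ll1/\delta$.  Both
conclusions of Theorem~\ref{equivalence} hold for the exponential random
graph with $H=\beta nk(\Phi+\Psi_r)$.
\end{theorem}

The result for higher dimensions is stated in Sec.~\ref{higher}.

\section{A Hamiltonian for the ring}
\subsection{Distances from common neighbors}
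Define normalized numbers of walks, and a candidate for distance, by
\begin{equation}
c_t(x,y)=\frac{(\sigma^t)_{xy}}{q^tk^{t-1}},\qquad c=c_2,\qquad d=2-c .
\label{walks}
\end{equation}
We also need
\[
\chi=4c-c^2-c_3,\qquad
\xi(x,y)=\frac1{qk}\sum_w\sigma_{xw}\,c(w,y)\,d(w,y).
\]
For three vertices whose pairwise values of $d$ are $d_1,d_2,d_3$, put
\[
\Delta=(d_1+d_2-d_3)(d_2+d_3-d_1)(d_3+d_1-d_2).
\]

These choices come from the \emph{continuum line}, in which $k^{-1}\sum_w$
is replaced by integration over $\R$ and $\sigma_{xy}/q$ by the indicator of
$|x-y|\le1$.  There $c=(2-|x-y|)_+$, so $\Delta=0$ for any three points with
pairwise positive $c$.  For adjacent points at distance $s\le1$,
\[
c_3=\int_{-1}^1(2-|s-t|)\,\dd t=3-s^2,\qquad
\xi=\int_{-1}^1|s-t|\,(2-|s-t|)\,\dd t=\frac43 .
\]
The first of these says that $\chi=1$.  On a shortcut, by contrast, we
expect $c$, $c_3$, and $\chi$ to vanish.  We therefore call an edge
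\emph{strong} if $\chi\ge\frac12$ and \emph{weak} otherwise.  Since
$\chi\le4c$, every strong edge has $c\ge\frac18$.

We penalize departures from these identities by
$\Phi=\Phi_1+\Phi_2+\Phi_3+\Phi_4$, where
\begin{align*}
\Phi_1&=\frac1n\sum_x\Bigl(\frac{k_x}k-2\Bigr)^2,\\
\Phi_2&=\frac1n\sum_x\Bigl(\frac1{qk}\sum_y\sigma_{xy}\chi(x,y)-2\Bigr)^2,\\
\Phi_3&=\frac1{nk}\sum_{x,y}\sigma_{xy}\,(c+c_3)
        \bigl[(\chi-1)^2+(\xi-\tfrac43)^2\bigr],\\
\Phi_4&=\frac1{nk^2}\sum_{x,y,z}c(x,y)\,c(y,z)\,c(z,x)\,\Delta(x,y,z)^2 .
\end{align*}
With $\omega_r$ the $r$-fold convolution of the indicator of $[-1,1]$, we
also put
\[
\Psi_r=\frac1n\sum_x\bigl(c_r(x,x)-\omega_r(0)\bigr)^2 .
\]

For connected $F$ with $v$ vertices, let $t(F)$ be the number of
homomorphisms from $F$ to $G$ divided by $nk^{v-1}$.  Expanding the
products, we see that $\Phi$ is a linear combination of the $t(F)$ with
coefficients that depend only on $q$.  The largest $F$ occur in $\Phi_4$ and
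have $3+3+6=12$ vertices.  Each $t(F)$ is in turn a linear combination of
counts of connected graphs on at most $v$ vertices.  Hence $\av\Phi$ is the
same in ensembles that match to order 12.

\subsection{The energy of the small-world model}
\begin{lemma}
\label{model}
In $\SW$ we have $\av\Phi=O(\delta)$, and $\av{\Psi_r}=O(\delta)$ for
$r\ge3$.
\end{lemma}

\begin{proof}
A degree has mean $2k(1+O(\delta))$ and second moment $4k^2(1+O(\delta))$,
which deals with $\Phi_1$.  Every graph $F$ in the other terms is
bridgeless.  We claim that for such $F$, $\av{t(F)}$ is within $O(\delta)$
of its value on the continuum line.  The lemma follows, because these terms
vanish on the line.

Consider injective maps of a connected $F$ under which a given set of $s$
edges become rewired edges and the rest become kept edges.  If deleting the
$s$ edges leaves $j$ components, there are $O(n^jk^{v-j})$ candidate maps.
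Each succeeds with probability at most $(2k/n)^s$.  Their contribution to
$\av{t(F)}$ is therefore $O((k/n)^{s-j+1})$.  Always $s\ge j-1$, so the
expected number of injective homomorphisms is $O(nk^{v-1})$.  Applying this
to quotients of $F$ shows that non-injective maps contribute $O(1/k)$.  If
$F$ is bridgeless and $s>0$, then $s\ge j$ and the contribution is $O(k/n)$.
The term $s=0$ is a Riemann sum for the value on the line, with error
$O(1/k)$.
\end{proof}

Since $\Phi\ge0$, it tends to zero in probability in every ensemble that
matches $\SW$ to order 12.  We now determine the graphs on which it is
small.

\section{The continuum limit}
\subsection{The surroundings of a vertex}
\label{local}
Consider a sequence of graphs of maximum degree at most $3k$, with
$k\to\infty$, in each of which $o(n)$ vertices have been declared
\emph{bad}.  For a root $z$, let
\[
h(x)=\sum_{t\ge0}(6k)^{-t}(\sigma^{t+1})_{zx},\qquad
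B_j=\{x:h(x)\ge1/j\}.
\]
Then $\sum_xh(x)\le6k$ and $\sigma h\le6kh$.  So $|B_j|\le6jk$, and $B_1$
contains the neighbors of $z$.  Because $h(x)$ is symmetric in $x$ and $z$,
its sum over bad $x$ is $o(k)$ for all but $o(n)$ roots.  We call such a
root \emph{admissible} if it is not itself bad.  Each $B_j$ then contains
$o(k)$ bad vertices.

Give every vertex mass $1/k$.  Recall that kernels converge in cut distance
if, after measure-preserving identifications, their integrals over product
sets converge uniformly.

\begin{lemma}
\label{limit}
Along a subsequence there are a standard measure space $(\Omega,\mu)$, an
exhaustion of it by sets $\Omega_j$ of finite measure, and a bounded
symmetric kernel $W\ge0$ with bounded row integrals, such that $\sigma/q$ on
$B_j$ converges in cut distance to $W$ on $\Omega_j$ for every $j$.  The
convergence can be made to respect finitely many prescribed sets of
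vertices.  On $\Omega_j^2$, the functions $c_t$ $(t\ge2)$ converge in $L^1$
to the kernels of the operators $W^t$, and $\xi$ converges in $L^1$ to
$\int W(x,w)c(w,y)d(w,y)\,\dd\mu(w)$.
\end{lemma}

\begin{proof}
Multiply the masses in $B_j\setminus B_{j-1}$ by $2^{-j}$.  Apply the
compactness theorem for graphons~\cite[Sec.~9.3]{Lovasz12}, with partitions
that refine these layers and the prescribed sets, and then undo the
weighting.  This gives the convergence in cut distance.

For bounded kernels on a space of finite measure, convergence in cut norm
implies convergence in operator norm.  A product of two or more such
operators therefore converges in Hilbert--Schmidt norm.  This proves the
last assertion when all intermediate vertices are confined to some
$B_{j'}$.

For $u\notin B_{j'}$ we have
$(\sigma^s1_{B_j})(u)\le j(6k)^sh(u)\le j(6k)^s/j'$.  The number of $t$-step
walks from $B_j$ to $B_j$ that are outside $B_{j'}$ after $s$ steps is thus
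at most
\[
j(6k)^s(3k)^{t-s}|B_j|/j'=O(k^{t+1}/j').
\]
So the confinement changes $c_t$ by $O(1/j')$ in $L^1$, uniformly in $n$.
Since $c$ is bounded, the change in $\xi$ is at most a constant times the
change in $c_3$.  Now let $j'\to\infty$.
\end{proof}

We shall use the following consequence.  Suppose that a set
$\Omega'\subset\Omega$ of finite measure carries coordinates $\phi$ in a
compact metric space, and that $W(x,y)=w(\phi(x),\phi(y))$ on $\Omega'$,
with $w$ continuous almost everywhere.  Divide the coordinate space into
small cells, pull these back to the finite graphs, and refine the division
slowly.  We obtain sets $V'$ of vertices, none of them bad, and coordinates
$\phi$ on them.  The distribution of $\phi$ converges, also within each
prescribed set, and
\begin{equation}
\max_{A,B\subset V'}\Bigl|\sum_{x\in A,\,y\in B}
\bigl[\sigma_{xy}-q\,w(\phi(x),\phi(y))\bigr]\Bigr|=o(k^2).
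\label{chart}
\end{equation}
We call $(V',\phi)$ a \emph{chart}.

\subsection{Ground states}
The next lemma is the step at which the geometry appears.  We use Menger's
theorem~\cite{Menger28,RR97}: a metric space in which every three points
embed isometrically in a line either embeds in a line itself, or consists of
exactly four points with
\begin{equation}
d(z,u)=d(v,w)=a,\quad d(z,v)=d(u,w)=b,\quad d(z,w)=d(u,v)=a+b
\label{quadruple}
\end{equation}
for some $a,b>0$.

\begin{lemma}
\label{ground}
Let $W$ be as in Lemma~\ref{limit}, and suppose that almost everywhere
\begin{equation}
W\,c_3\bigl[(\chi-1)^2+(\xi-\tfrac43)^2\bigr]=0,\qquad
c(x,y)\,c(y,z)\,c(z,x)\,\Delta(x,y,z)=0 .
\label{identities}
\end{equation}
Discard the points whose rows vanish.  The remainder has a
measure-preserving map to a countable disjoint union of lines and circles
with their length measure, under which $W$ is the indicator of distance at
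most 1.  On the support of $W$ the function $d$ equals the distance.
\end{lemma}

\begin{proof}
\emph{The space.}  Identify each point with its row in $L^2(\mu)$.  Both
$\mu$ and $W$ descend to the set of rows~\cite[Ch.~13]{Lovasz12}.  Let $X$
be the support of $\mu$ in $L^2\setminus\{0\}$.  Since $c$ is the inner
product, the second identity holds on all of $X^3$ by continuity.  Taking
$x=y=z$ gives $d(x,x)^3=0$.  Hence $\|x\|^2=2$ and
$d(x,y)=\frac12\|x-y\|^2\in[0,2]$.

We have $c_3>0$ almost everywhere on $\{W>0\}$.  Otherwise the restriction
of $W$ to $\{c_3=0\}$ would be a nonzero symmetric kernel whose 4-cycle
integral vanishes, which is impossible.  So $\chi=1$ and $\xi=\frac43$
almost everywhere on $\{W>0\}$, and in particular $c>0$ there.

Fix a typical $z$, and let $\nu=W(z,\cdot)\mu$, a measure of mass $M>0$.
By continuity, every $x$ in its support satisfies
\begin{equation}
\int\bigl(2-d(x,y)\bigr)\,\dd\nu(y)=3-d(z,x)^2,\qquad
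\int d(x,y)\bigl(2-d(x,y)\bigr)\,\dd\nu(y)=\frac43 .
\label{potential}
\end{equation}

\emph{A neighborhood lies on a line.}  For typical $z$ we have $c(x,y)>0$
for $\nu\otimes\nu$-almost every pair.  Indeed, integrating the measure of
$\{c=0\}$ over $z$ gives $\iint c\,1_{\{c=0\}}=0$.  By continuity, $\Delta$
vanishes on all triples from $Y=\{z\}\cup\operatorname{supp}\nu$.  Thus $d$
is a metric on $Y$ to which Menger's theorem applies.

Suppose $Y$ has the form~\eqref{quadruple}.  The function
$f(x)=\int d(x,y)\,\dd\nu(y)$ equals $2M-3+d(z,x)^2$ on the support.  If $z$
is in the support, the identity $f(z)+f(w)=f(u)+f(v)$ gives
$(a+b)^2=a^2+b^2$.  If it is not, the support lies on a line with $w$
between $u$ and $v$, and convexity of $f$ gives $(a+b)^2\le\max(a^2,b^2)$.
Both are false.  So we may regard $Y$ as a subset of $\R$, with $z=0$.

\emph{The measure is uniform.}  The second equation in~\eqref{potential}
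excludes a support of one point.  For two points at distance $a$, it makes
both masses equal to $4/[3a(2-a)]\ge\frac43$.  The first integral is then at
least $\frac83+\frac4{3a}>3$, which is impossible.  So the support has at
least three points.  Adding twice the first equation to the second gives
\[
\int\bigl(4-(s-t)^2\bigr)\,\dd\nu(t)=\frac{22}3-2s^2
\]
at each of these points $s$.  The two quadratics must coincide, whence $M=2$
and $\int t^2\,\dd\nu=\frac23$.  In particular $f(s)=1+s^2$ on the support.

Let $\lambda$ be Lebesgue measure on $[-1,1]$.  For every real $s$ we have
$\int|s-t|\,\dd\lambda(t)\le1+s^2$.  Therefore
\[
\iint|s-t|\,\dd(\nu-\lambda)(s)\,\dd(\nu-\lambda)(t)
\ge-\int(1+s^2)\,\dd\nu(s)+\frac83=0 .
\]
By the standard formula for energy distance~\cite{SR13}, the left side
equals $-2\int[(\nu-\lambda)(-\infty,u]]^2\,\dd u$.  Hence $\nu=\lambda$.
Almost every $z$ is thus the center of an arc $I_z\subset X$ isometric to
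$[-1,1]$, and $W(z,\cdot)\mu$ is length on $I_z$.

\emph{The arcs fit together.}  Since $\sqrt d$ is a metric, any two points
of the ball $\{d(z,\cdot)<\frac12\}$ have $d<2$, and so $c>0$.  The ball is
infinite, so by Menger's theorem it embeds in $(-\frac12,\frac12)$.  That
interval is already filled by points of $I_z$, so the ball is an interval.
This holds for a dense set of $z$.  Consequently $X$ is a complete
one-dimensional manifold without boundary, a countable union of lines and
circles, and $I_z$ is the arc of radius 1 about $z$.

Length is absolutely continuous with respect to $\mu$.  Conversely, a set of
length zero has $W(z,\cdot)\mu$-measure zero for almost every $z$.  By
symmetry the rows vanish almost everywhere on it, so it is $\mu$-null.  Thus
$\mu$ has a density $\varrho>0$, and $W(z,y)\varrho(y)$ is the indicator of
distance at most 1.  Symmetry of $W$ makes $\varrho$ constant on each
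component.  Finally $2=c(z,z)=2/\varrho$, so $\varrho=1$.
\end{proof}

\subsection{Assembling the rings}
Given a ring system, let $\err(x)$ be the sum of two bounded quantities.
The first is
\[
\sup_{J}\Bigl|\frac1{qk}
\#\{\text{strong neighbors of $x$ at displacements in }kJ\}-|J|\Bigr|,
\]
where $J$ runs over intervals in $[-1,1]$.  The second is the average, over
the strong neighbors $y$ of $x$, of $\min\{1,|d(x,y)-|i|/k|\}$.  Here $i$ is
the displacement, a neighbor on another ring contributes 1, and an empty
average is zero.

\begin{proposition}
\label{rigidity}
If $k\to\infty$ and $\Phi\to0$ along a sequence of graphs, then there are
$(q+o(1))nk$ strong edges, and there are ring systems with
$\sum_x\err(x)=o(n)$.
\end{proposition}

\begin{proof}
Call a vertex a \emph{hub} if its degree exceeds $3k$.  At most $3nk\Phi_1$
edges meet hubs, and we let $G^\circ$ be the graph without them.  Write each
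$\Phi_i$ as an average over its first index $x$.  Call $x$ bad if one of its
four terms exceeds $\eta$ or if it has more than $\eta k$ hubs as neighbors.
We let $\eta\to0$ so slowly that there are $o(n)$ bad vertices.  As
$\Phi_1\to0$, they meet $o(nk)$ edges.  For two vertices that are not bad,
the values of $c$, $c_3$, and $\xi$ are bounded and differ by $o(1)$ between
$G$ and $G^\circ$.  Every limit of $G^\circ$ at admissible roots therefore
satisfies Eq.~\eqref{identities}.

Let $x$ not be bad.  By its term in $\Phi_3$, the sum of $c+c_3$ over its
weak edges is $o(k)$, and so is the sum of $(\chi-1)^2$ over its strong
edges.  Its term in $\Phi_2$ then shows that it has $(2q+o(1))k$ strong
neighbors.  This proves the first assertion.

For $x$ in a set $A$, let $qk\,b(x)$ be the number of its strong neighbors
outside $A$.  We claim that for each $\epsilon>0$ and all large $n$, every
set $U$ of at least $\epsilon n$ vertices contains a nonempty, cyclically
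ordered set $A$ such that
\begin{equation}
\#\{\text{strong edges from $A$ to }U\setminus A\}\le\epsilon k|A|,\qquad
\sum_{x\in A}\err(x)\le\epsilon|A|+C\sum_{x\in A}b(x).
\label{claim}
\end{equation}

Suppose that this fails for a sequence of sets $U$.  By counting edges, a
positive fraction of all vertices are joined in $G^\circ$ to at least
$q\epsilon k$ strong neighbors in $U$.  Choose an admissible root $z$ among
them and pass to the limit, with $U$ as a prescribed set.  Each of these
neighbors has at least $q^2k/8-o(k)$ neighbors in $B_1$.  Hence $U$ has a
density $0\le u\le1$ that is nonzero on some line or circle of
Lemma~\ref{ground}.

On a circle, let $I$ be the whole circle.  On a line, let $I$ be an interval
with $\int_Iu>0$ such that the unit intervals at its two ends carry at most
a fraction $\epsilon/4$ of that integral.  Such an interval exists, since
otherwise $\int_{-s}^su$ would grow exponentially with $s$.  (This is the
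usual ball-growing argument~\cite{Awerbuch85}.)

Take a chart covering all points within distance 1 of $I$.  Let $A$ consist
of the vertices of $U$ with coordinates in $I$, ordered by their
coordinates.  By Eq.~\eqref{chart}, for all but $o(k)$ vertices $x\in A$,
the neighbors of $x$ in the chart are asymptotically spread with density
$qk$ over $[\phi(x)-1,\phi(x)+1]$, and those in $U$ with density $qku$.  By
Lemma~\ref{limit}, all but $o(k^2)$ of these edges are strong and have
$d(x,y)=|\phi(x)-\phi(y)|+o(1)$.  They exhaust the strong degree
$(2q+o(1))k$.  This gives the first inequality in~\eqref{claim}.  It also
gives, for all but $o(k)$ vertices of $A$,
\[
b(x)=\int_{\phi(x)-1}^{\phi(x)+1}(1-u1_I)+o(1).
\]
For a neighbor $y\in A$ in this range, the number of vertices of $A$ between
$x$ and $y$ is within $kb(x)+o(k)$ of $k|\phi(x)-\phi(y)|$.  Since
$|A|\ge(2-b(x)-o(1))k$, this number gives the displacement whenever
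$|\phi(x)-\phi(y)|<1-b(x)-o(1)$.  Hence $\err(x)\le Cb(x)+o(1)$.  As $|A|$
is of order $k$, the second inequality follows.  This contradiction proves
the claim.

Start with $U$ equal to the whole vertex set, and remove such sets $A$ as
rings until fewer than $\epsilon n$ vertices remain.  Put those on one
further ring.  At most $\epsilon nk$ strong edges join different rings, so
$\sum_xb(x)\le2\epsilon n/q$ and $\sum_x\err(x)\le C\epsilon n$.  Finally
let $\epsilon\to0$ slowly.
\end{proof}

Parts 1 and 2 of Theorem~\ref{geometry} follow from Lemma~\ref{model} and
Proposition~\ref{rigidity}.  Part 3 holds because the sum of $c$ over the
weak edges is at most $4nk\Phi_3$.

\section{Entropy}
From now until Sec.~\ref{higher} we assume $\ln^2n\ll k\ll n$, so that
$L^2\delta\to0$.  The entropy to be expected of a small world is
\[
S_*=nk\Bigl[-q\ln q-p\ln p+p\ln\frac{\e n}{2pk}\Bigr].
\]
We shall repeatedly use one consequence of subadditivity and concavity.  If
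a random list has mean size at most $x$, and a random subset of it has mean
size at most $y\le x$, then the entropy of the subset given the list is at
most
\begin{equation}
y\ln(\e x/y).
\label{list}
\end{equation}

\subsection{The entropy of the small-world model}
\begin{lemma}
\label{swentropy}
$S(\SW)\ge S_*-o(nk)$.
\end{lemma}

\begin{proof}
The $nk$ independent choices have total entropy $nk[-q\ln q-p\ln p+p\ln n]$.
Record only the set of kept edges and the numbers $X_{xy}$ of edges rewired
from $x$ to $y$.  This loses at most $n\av{\ln Q!}=pnk\ln(pk/\e)+o(nk)$,
where $Q$ is binomial with parameters $k$ and $p$.

We next bound the entropy of this record given the graph.  A non-edge leaves
nothing to specify.  An edge on a near pair is, with probability $1-O(k/n)$,
a kept edge with $X_{xy}=X_{yx}=0$.  On any other edge,
$(X_{xy},X_{yx})$ is $(1,0)$ or $(0,1)$ with probability $1-O(k/n)$.  In
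both cases the excess multiplicity has mean $O(k/n)$.  So these edges cost
$o(1)$ and $\ln2+o(1)$ respectively, and the loops cost $o(n)$ in all.  The
total is at most $pnk\ln2+o(nk)$, and subtracting it gives the lemma.
\end{proof}

\subsection{An upper bound}
Proposition~\ref{rigidity} leaves $o(nk)$ edges unaccounted for, with no
rate.  An unrestricted edge carries entropy about $L$, which diverges, so
these edges cannot simply be ignored.  We get around this by counting the
weak edges precisely and showing that misplaced strong edges are cheap to
describe.

For each graph $G$, let $R=R(G)$ minimize $\sum_x\err(x)$.  Let $T$ be the
set of strong edges that are not near pairs, and put $G'=G\setminus T$.

\begin{proposition}
\label{upper}
Let $G$ be a random graph with $\av\Phi\to0$.  Let $K$ be the mean, over
$R$, of the relative entropy of the law of $G'$ given $R$ with respect to
the law of $G_R$.  Then $\av{|T|}=o(nk)$ and
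\begin{equation}
0\le K\le S_*-S(G)+CnkL\av\Phi^{1/2}+o(nk).
\label{gap}
\end{equation}
\end{proposition}

\begin{proof}
Let $m_s$ be the number of strong edges on near pairs and $m_w$ the number
of weak edges.  We have $m\le nk(1+\frac12\Phi^{1/2})$, so $m/nk$ is
uniformly integrable.  Proposition~\ref{rigidity} therefore gives
$\av{|T|}=o(nk)$ and $\av{m_s}=(q+o(1))nk$.

By $\Phi_2$, the sum of $\chi$ over all edges is at least
$qnk(1-\frac12\Phi^{1/2})$.  By $\Phi_3$ and $\chi\le4c$, the weak edges
contribute at most $16nk\Phi$ to this sum.  Over the strong edges,
$\sum(\chi-1)^2\le8nk\Phi$.  The Cauchy--Schwarz inequality now bounds the
number of strong edges from below, and we obtain
\begin{equation}
m_w\le nk\bigl(p+C\Phi^{1/2}+C\Phi\bigr).
\label{weak}
\end{equation}

We next show that $S(T)=o(nk)$.  Independently of $G$, mark each vertex with
probability $k^{-1/2}$, and reveal the neighborhoods of the marked vertices.
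Given the marks, this has entropy $O(nk^{1/2}L)=o(nk)$ by~\eqref{list}.  Now
list the pairs with at least $q^2k^{1/2}/16$ marked common neighbors.  The
mean size of the list is at most $Ck^{-1}\sum_x\av{k_x^2}=O(nk)$, so the
part of $T$ in the list has conditional entropy $o(nk)$.  A strong edge has
at least $q^2k/8$ common neighbors.  By Chernoff's bound it is missing from
the list with probability at most $\e^{-\gamma\sqrt k}$, for some constant
$\gamma>0$.  The rest of $T$ therefore has entropy
$O(nk\,\e^{-\gamma\sqrt k}(L+\sqrt k))=o(nk)$.

There are at most $n!$ ring systems, and $\ln n!=o(nk)$.  Hence
\begin{equation}
S(G'\mid R)\ge S(G)-S(T)-\ln n!=S(G)-o(nk).
\label{conditional}
\end{equation}
Let $P_R$ be the law of $G_R$.  There are at most $nk$ near pairs, and
$p/q\le n/2pk$ for large $n$, so
\begin{equation}
-\ln P_R(G')\le nk\ln\frac1p+m_s\ln\frac pq+m_w\ln\frac n{2pk}+pnk+o(nk).
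\label{cost}
\end{equation}
By~\eqref{weak}, the mean of the right side is at most
$S_*+CnkL\av\Phi^{1/2}+o(nk)$.  Subtracting~\eqref{conditional} gives the
result.
\end{proof}

\subsection{Equivalence of the ensembles}
We derive the conclusions of Theorem~\ref{equivalence} from three
properties:
\begin{equation}
L^2\av\Phi\to0,\qquad S(G)\ge S_*-o(nk),\qquad
\frac1n\sum_x\av{c_r(x,x)}\to\omega_r(0).
\label{three}
\end{equation}
Under the hypotheses of that theorem they follow from Lemmas~\ref{model}
and~\ref{swentropy}, since closed walks of length $r$ are counted by
subgraphs with at most $r$ vertices.

Proposition~\ref{upper} now gives $K=o(nk)$.  We turn this into a coupling
by Marton's method~\cite{Marton86}.  Given $R$, reveal the pairs of vertices
one at a time.  Let $a_e$ be the conditional probability that the pair $e$
is an edge of $G'$, let $b_e$ be its probability in $G_R$, and couple the
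two outcomes optimally.  Their relative entropy $K_e$ is at least
$(\sqrt{a_e}-\sqrt{b_e})^2$, so $|a_e-b_e|\le K_e+2\sqrt{b_eK_e}$.  Since
$\sum_e\av{K_e}=K$ and $\sum_eb_e\le nk$,
\begin{equation}
\av{|G\triangle G_R|}\le\av{|T|}+K+2\sqrt{nkK}=o(nk).
\label{coupling}
\end{equation}

Next we bound the lengths of the rings.  Since the mean of $\sum_x\err(x)$
is $o(n)$, almost all vertices lie on rings of length $\ell\ge(2-o(1))k$.
Count closed walks of $r$ steps along near pairs, with winding number 0 or
1.  Each such vertex starts at least
\[
k^{r-1}\bigl[\omega_r(0)+\omega_r(\ell/k)-o(1)\bigr]
\]
of them.  Each walk is present in $G_R$ with probability at least $q^r$.  A
pair lies on $O(k^{r-2})$ closed walks of this kind, so
by~\eqref{coupling} only $o(nk^{r-1})$ are lost on average in passing to
$G$.  The last property in~\eqref{three} then forces the mean of
$\omega_r(\ell/k)$, over vertices and graphs, to tend to zero.  But
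$\omega_r$ is positive and nonincreasing on $[0,r)$.  Hence on average all
but $o(n)$ vertices have $\ell\ge(r-o(1))k$, which completes part 1.

For part 2, cut every ring once and join the pieces into a single ring
$R_1$, putting the short ones last.  There are at most $(1+o(1))n/rk$ long
rings.  Each accounts for at most $k(k+1)/2$ near pairs lost and as many
gained, and the short rings affect $o(nk)$ pairs on average.  On each of
these pairs the edge probability changes by at most $q$.  So $G_R$ and
$G_{R_1}$ can be coupled to differ on average in at most $(q/r+o(1))nk$
edges.

After relabeling, $G_{R_1}$ has the law of $G_{R_0}$, where $R_0$ is the
ring of $\SW$.  On average $\SW$ has $(q+o(1))nk$ edges on near pairs and at
most $pnk$ others.  The calculation in~\eqref{cost} and
Lemma~\ref{swentropy} show that its relative entropy with respect to
$G_{R_0}$ is $o(nk)$.  As in~\eqref{coupling}, the two can be coupled to
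differ in $o(nk)$ edges.  Composing the couplings proves
Theorem~\ref{equivalence}.

\subsection{The explicit Hamiltonian}
For $H=\beta nk(\Phi+\Psi_r)$, we compare with $\SW$ in the Gibbs
variational principle.  Since $\beta\delta\to0$,
\begin{equation}
S(G)-\beta nk\av{\Phi+\Psi_r}\ge S(\SW)-O(\beta\delta nk)\ge S_*-o(nk).
\label{variational}
\end{equation}
This gives the second property in~\eqref{three}.  By~\eqref{list},
$S(G)\le CnkL(1+\av\Phi^{1/2})$.  As $\beta\gg L$, it follows that $\av\Phi$
and $\av{\Psi_r}$ tend to zero, which gives the third property.  We may now
combine~\eqref{gap} with~\eqref{variational}.  For $x=L\av\Phi^{1/2}$ the
result is $(\beta/L^2)x^2\le Cx+o(1)$.  Hence $x\to0$, which is the first
property.  This proves Theorem~\ref{explicit}.

\section{Higher dimensions}
\label{higher}
The argument for the ring rests on the fact that distance is an algebraic
function of numbers of walks.  There is a long-range lattice with this
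property in every dimension $D$.  Let
\[
\alpha=\tfrac12(D+1),\qquad w(s)=(1+|s|^2)^{-\alpha},
\]
and let $\mu_0$ be the multiple of Lebesgue measure on $\R^D$ for which
$\int w\,\dd\mu_0=1$.  On the torus $(\mathbb{Z}/N\mathbb{Z})^D$, with
$n=N^D$, join distinct vertices $x$ and $y$ independently with probability
$w((x-y)/a)$, using the shortest representative of $x-y$.  For $1\ll a\ll N$
the mean degree is asymptotic to $k=a^D\int w(s)\,\dd s$.  When $D=1$ the
probability has the Fermi form $1/(\e^{\Theta_{xy}}+1)$ of
Ref.~\cite{PN04}, with $\Theta_{xy}=2\ln(|x-y|/a)$.

Let $B\subset\R^D$ be the ball of radius $\Lambda>1$ about the origin.  Call
a vertex $z$ of a graph \emph{$(\Lambda,\epsilon)$-Euclidean} if there are a
vertex set $V'\ni z$ and a map $\phi:V'\to B$ with $|\phi(z)|\le1$ such
that:
\begin{enumerate}
\item the image of $V'$ is within $\epsilon$ of $\mu_0$ on $B$;
\item the image of the neighbors of $z$ in $V'$ is within $\epsilon$ of
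$w(\cdot-\phi(z))\mu_0$ on $B$;
\item the sum of $\sigma_{xy}-w(\phi(x)-\phi(y))$ over any product of two
subsets of $V'$ is at most $\epsilon k^2$ in absolute value.
\end{enumerate}
Here vertices have mass $1/k$, and measures are compared in the bounded
Lipschitz metric.

\begin{theorem}
\label{dimension}
For every $D\ge1$ there is a finite $r(D)$ with the following property.  Let
$1\ll a\ll N$, and let $G$ be drawn from any ensemble that matches the
long-range lattice to order $r(D)$, such as the fitted exponential random
graph.  For all fixed $\Lambda>1$ and $\epsilon>0$, with probability tending
to one, all but $o(n)$ vertices have degree $(1+o(1))k$ and are
$(\Lambda,\epsilon)$-Euclidean.
\end{theorem}

The order $r(D)$ does not depend on $\Lambda$ or $\epsilon$.  A fixed list
of subgraphs thus determines the geometry at arbitrarily fine resolution and
out to any fixed radius.

\subsection{The constraints}
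Put $q=1$ in Eq.~\eqref{walks}, and let $t$ range over $2,\dots,D+3$.  The
function $w$ is the Poisson kernel.  Its $t$-fold convolution with respect
to $\mu_0$ is $P_t(|s|^2)$, where
\[
P_t(\rho)=t\,(t^2+\rho)^{-\alpha},
\]
and this convolution has a strictly positive Fourier transform.  In the
continuum $c_t(x,y)=P_t(|x-y|^2)$, which gives three kinds of identity.

(a) Put $u_t=(c_t/t)^{1/\alpha}$.  In the continuum $u_t=1/(t^2+\rho)$, so
for $t>2$
\[
\prod_{\zeta,\zeta'}
\bigl[\zeta u_2-\zeta'u_t-(t^2-4)\zeta\zeta'u_2u_t\bigr]=0,
\]
where $\zeta$ and $\zeta'$ run over the $(D+1)$th roots of unity.  The
product is a real polynomial in $c_2^2$ and $c_t^2$ with no constant term.
Its vanishing implies that $c_2=0$ if and only if $c_t=0$.

(b) Where all the $c_t$ are positive, interpolate the $D+2$ points
$(t^2,t^2/c_t^2)$ by a polynomial of degree at most $D+1$.  \emph{Define}
$(D+1)\rho(x,y)$ to be its coefficient of degree $D$.  This is linear in the
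$c_t^{-2}$.  In the continuum $\rho=|x-y|^2$, and
$t^2/c_t^2=(t^2+\rho)^{D+1}$ for each $t$.

(c) For points $x_0,\dots,x_j$, form the $j\times j$ Gram matrix with
diagonal entries $\rho(x_0,x_i)$ and off-diagonal entries
$\frac12[\rho(x_0,x_i)+\rho(x_0,x_l)-\rho(x_i,x_l)]$.  In the continuum its
determinant vanishes for $j=D+1$ and $j=D+2$.

Multiply the identities in (b) and (c) by high powers of all the $c_t$ on
all the pairs involved, to make them polynomials divisible by each of those
$c_t$.  Square each polynomial from (a), (b), and (c), sum it over its $j+1$
vertices, and divide by $nk^j$.  We obtain nonnegative linear combinations
of the $t(F)$, with $F$ connected.

Identity (c) bounds the dimension but not the signature, so we need one more
constraint.  Consider the values $c_t(x_i,x_l)\in[0,3^{D+2}]$ on the pairs
of a $(D+1)$-tuple.  Let $\psi$ be a continuous function of these values,
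with range in $[0,1]$, that is positive exactly when they are all positive
and the Gram matrix is positive definite.  Let $m_0>0$ be its mean in the
continuum over $D+1$ independent points with law $w\mu_0$.  Choose a
polynomial $\tilde\psi$ within $m_0/(4\cdot3^{D+1})$ of $\psi$, and let
$\tilde m_0$ be its mean.  We add the term
\begin{equation}
\frac1n\sum_z\Bigl(k^{-D-1}\sum_{x_0,\dots,x_D}
\sigma_{zx_0}\cdots\sigma_{zx_D}\,\tilde\psi-\tilde m_0\Bigr)^2 .
\label{signature}
\end{equation}
Finally, if $v$ is the largest number of vertices used so far, we add
$n^{-1}\sum_x(k_x/k-1)^{2v}$.  Call the total $\Phi^{(D)}$, and take
$r(D)=2v+1$.

On the long-range lattice each $\av{t(F)}$ converges to its continuum
integral.  Non-injective maps are negligible, and the remaining Riemann sum
is dominated by that of a spanning tree.  Hence $\av{\Phi^{(D)}}\to0$, and
it suffices to prove Theorem~\ref{dimension} for deterministic graphs with
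$\Phi^{(D)}\to0$.

\subsection{Ground states}
Let $W$ be a kernel as in Lemma~\ref{limit} that satisfies the polynomial
identities almost everywhere.  Let $X$ be its space of nonzero rows, as in
Lemma~\ref{ground}.  The operator $W$ is bounded, so every $c_t$ is
continuous on $X^2$ and the identities hold everywhere.

The relation $c_2(x,y)>0$ is reflexive and symmetric.  It is also
transitive: if $c_2(x,y)$ and $c_2(y,z)$ are positive then so is $c_4(x,z)$,
and by (a) so is $c_2(x,z)$.  Its classes are open.  Since $c_3>0$ almost
everywhere on $\{W>0\}$, the kernel vanishes between different classes.
Taking all points equal in (c) gives $\rho(x,x)=0$.  Call a class
\emph{Euclidean} if it contains $D+1$ points with a positive definite Gram
matrix.

\begin{lemma}
\label{euclid}
A Euclidean class is isomorphic, up to null sets, to $(\R^D,\mu_0)$ with the
kernel $w(x-y)$.
\end{lemma}

\begin{proof}
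Take the Schur complement of the positive definite block in the Gram kernel.
By (c) with $j=D+1$ its diagonal vanishes, and then by (c) with $j=D+2$ it
vanishes entirely.  So there is a continuous map $\phi$ into $\R^D$ with
$\rho(x,y)=|\phi(x)-\phi(y)|^2$, and (b) gives $c_t=P_t(\rho)$.  The map is
injective because $c_2$ is the inner product, and we regard the class as a
subset of $\R^D$.

For typical $z$, compare $\nu=W(z,\cdot)\mu$ with $\lambda=w(\cdot-z)\mu_0$
in the bilinear form with kernel $P_2(|x-y|^2)$.  We have
\[
(\nu,\nu)=c_4(z,z)=P_4(0)=(\lambda,\lambda),\qquad
(\nu,\lambda)=\int P_3(|y-z|^2)\,\dd\nu(y)=\int c_3(y,z)\,\dd\nu(y)=c_4(z,z).
\]
Thus $(\nu-\lambda,\nu-\lambda)=0$, and positivity of the Fourier transform
gives $\nu=\lambda$.  As at the end of Lemma~\ref{ground},
$\mu=\varrho\mu_0$ and $W(z,y)\varrho(y)=w(y-z)$.  Symmetry makes $\varrho$
constant, and $c_2(z,z)=P_2(0)$ makes it 1.
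\end{proof}

\subsection{Finite graphs}
Almost all degrees are $(1+o(1))k$, by the last term of $\Phi^{(D)}$.
Delete the edges at hubs.  We claim that this changes $t(F)$ by $o(1)$
whenever $F$ has $v'\le v$ vertices.  Pass to a spanning tree of $F$, and
apply the Cauchy--Schwarz inequality to the sum over the position of a
vertex mapped to a hub.  Then use Sidorenko's inequality~\cite{Sidorenko94},
by which a tree with $j$ edges has at most $\sum_xk_x^j$ homomorphisms into
a graph.  The number of homomorphisms lost is at most
\[
v'\,(\#\text{hubs})^{1/2}\Bigl(\sum_xk_x^{2v'-2}\Bigr)^{1/2}=o(nk^{v'-1}).
\]
So we may work in $G^\circ$.  Declare a vertex bad if it is a hub or if one
of its terms in $\Phi^{(D)}$ exceeds a threshold that tends to zero slowly.

At an admissible root $z$, prescribe the neighborhood of $z$ in
Lemma~\ref{limit}.  It has mass at most 3.  By~\eqref{signature}, the
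integral of $\psi$ over its $(D+1)$-tuples is at least $m_0/2$ in the limit.
Now $\psi$ is positive only on tuples that lie in one Euclidean class.  So
the neighbors of $z$ have mass at least $\gamma=m_0/(2\cdot3^D)$ in
Euclidean classes.

Suppose that the set $U$ of vertices that are not
$(\Lambda,\epsilon)$-Euclidean has size at least $\eta n$ along a
subsequence.  Let $U'$ be the set of vertices with at least $\gamma\eta k/4$
neighbors in $U$.  By counting edges, at least half of the vertices of $U$
have at most $\gamma k/2$ neighbors outside $U'$.  Take an admissible root
among these, and prescribe $U$ and $U'$ as well.  Then $U'$ has positive
measure in some Euclidean class.

By Lemma~\ref{euclid}, the points of that class have degree 1 within it.
This exhausts the degree $(1+o(1))k$ of the corresponding vertices.  Their
neighbors in $U$ therefore also lie in the class, so $U$ has positive
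measure in some unit ball of $\R^D$.  Take a chart, as in Sec.~\ref{local},
on the concentric ball of radius $\Lambda$.  By Eq.~\eqref{chart}, all but
$o(k)$ of its vertices in the unit ball are $(\Lambda,\epsilon)$-Euclidean.
These include vertices of $U$, a contradiction.  This proves
Theorem~\ref{dimension}.

\section{Conclusions}
We have shown that the geometry of the small-world model need not be assumed.
When $1\ll k\ll n$ it follows from the counts of subgraphs with at most
twelve vertices.  When $k\gg\ln^2n$ as well, the maximum-entropy ensemble
recovers the independent rewiring too.  In this regime the constructive and
the statistical descriptions agree, apart from the number of rings.  For a
particular long-range lattice, finitely many counts likewise force a local
Euclidean geometry of any given dimension.

Several questions remain.  To leading order, subgraphs on $r$ vertices cannot
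distinguish one ring from many rings of more than $rk$ vertices each.  This
is the source of the term $q/r$, and we have not determined which
arrangement the ensemble prefers.  We have no reason to think that twelve is
the least order that suffices.  In higher dimensions we have proved only the
geometric statement, with no explicit bound on $r(D)$, and not the
equivalence of ensembles.  Finally, all our arguments need the mean degree
to diverge.  Networks of bounded degree will call for different methods.

\end{document}
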